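# Falsifiability and Verification by Elementary Means

Claude

*Autonomous unpublished manuscript*

**Abstract** Olszewski and Sandroni (2011) showed that neither falsification nor verification deters an uninformed expert who randomizes to maximize his worst-case expected utility, whereas refutation can. I give short, self-contained proofs in their model, with finitely many outcomes per period and bounded payoffs. For falsification, the expert draws one random history of each sufficiently large length. For verification, with theories unrestricted or confined to a closed convex set of processes, he minimizes a finite sum of squares and reads his lottery off the minimizer. No minimax, separation, or fixed-point theorem is invoked.

Karl R. Popper (1968) held that a scientific theory must expose itself to rejection by the data. Wojciech Olszewski and Alvaro Sandroni (2011), henceforth OS, asked what this demand achieves when the author of the theory is strategic. In their model a tester, Alice, offers a contract to a self-declared expert, Bob. Bob either knows the process that generates the data, or knows nothing about it and plans for the worst case. He may choose his theory by lottery.

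The main theorem of OS has three parts. First, an uninformed Bob can deliver a falsifiable theory that is unlikely to be falsified, whatever the data. Second, if the data can only trigger rewards, he accepts every contract that an informed Bob always accepts, provided the permitted processes form a closed convex set. Third, with theories unrestricted, some contract in which the data trigger penalties separates the two types.

The work lies in the first two parts, and this paper simplifies both at full strength.

For the first part, OS divide time into growing blocks and attach a forbidden continuation to a random word in each block. The blocks can be dropped. Bob picks one history of each large length and rules out one outcome after it. Chance alone makes this theory falsifiable.

For the second part, OS prove that the informed expert's attainable gain is bounded away from zero, topologize the lotteries over theories, establish lower semicontinuity of the payoff to each lottery, and apply the minimax theorem of Ky Fan (1953). The proof below has none of these four steps. It takes a finite subcover, minimizes a sum of squares, and differentiates once. It also gives a formula for Bob's lottery, which has finite support.

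The two proofs are in Appendices A and B. The third part was already elementary, and I include it, with the contract of OS, for completeness. Section III C answers a question that OS leave open about verification when only falsifiable theories are permitted. References to their propositions and footnotes follow their manuscript of December 19, 2009.

**Related literature**

The study of strategic forecasters goes back to Dean P. Foster and Rakesh V. Vohra (1998) and is surveyed by Olszewski (2015). The minimax approach appears in Sandroni (2003) and Olszewski and Sandroni (2007). The closest predecessor of the verification result is Proposition 5 of Olszewski and Sandroni (2009), on tests with open acceptance sets, which also rests on semicontinuity and a minimax theorem. Moshe Babaioff, Liad Blumrosen, Nicolas S. Lambert and Omer Reingold (2011) and Luciano Pomatto (2021) study screening on restricted sets of processes. Mark Whitmeyer and Kun Zhang (2026) consider experts who can acquire information.

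The tools used here are classical. Passing to a finite subcover is a standard step in proofs of minimax theorems (Hellmuth Kneser (1952), Fan (1953)). The minimization is a nearest-point argument of the kind used by John von Neumann and Oskar Morgenstern (1944) and David Blackwell (1956). Squared positive parts appear in George W. Brown and von Neumann (1950) and in the minimax proof of Hukukane Nikaidô (1959), recently simplified by Jeff Calder (2025). Weights proportional to positive parts are familiar from the regret matching of Sergiu Hart and Andreu Mas-Colell (2000).

The Nikaidô–Calder argument minimizes over both players' strategies and integrates over both strategy sets. My observation is that, once payments are truncated, a finite sum minimized over processes alone proves the whole verification result.

**Motivating Idea: Gains as Weights**

A coin with probability $q$ of heads is tossed once. Bob pays a fee of 1 and makes one of two reports. The first earns 4 on heads, and the second earns 2 on tails. His expected gains are $4q-1$ and $1-2q$. For every $q$ at least one of them is positive, yet each report can lose money.

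Write $x^+=\max\{x,0\}$. The function
$$\big((4q-1)^+\big)^2+\big((1-2q)^+\big)^2$$
is smallest at $q=0.3$, where the gains are $0.2$ and $0.4$. Let Bob use these gains as weights, so that he makes the reports with probabilities $1/3$ and $2/3$. He then expects $1/3$ on heads and $1/3$ on tails, and profits without knowing $q$. Section III applies the same recipe to infinite data sequences.

## I. Basic Definitions

In each period an outcome is observed from a finite set $S$ with $n\geq2$ elements, one of which is labeled $0$. Let $\overline S=\bigcup_{t\ge0}S^t$ be the countable set of finite histories, and let $|h|$ be the length of a history $h$. Let $\Omega=S^\infty$ be the set of paths, with the product $\sigma$-algebra. The first $t$ outcomes of a path $s$ form the history $s_t$, with $s_0=\varnothing$.

A *process* is a probability measure $P\in\Delta(\Omega)$. Write $P(h)$ for the probability that the path begins with $h$. In the weak-* topology, processes converge exactly when each number $P(h)$ converges. The space $\Delta(\Omega)$ is compact: by Kolmogorov's extension theorem, it is the closed subset of $[0,1]^{\overline S}$ defined by $P(\varnothing)=1$ and $P(h)=\sum_{y\in S}P(h,y)$.

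A *theory* is a map $f:\overline S\to\Delta(S)$ that forecasts the next outcome. It induces a process $P_f$ through
$$P_f(h,y)=P_f(h)\,f(h)[y]. \tag{1}$$
Every process is induced by some theory: use its conditional probabilities where they are defined, and arbitrary forecasts elsewhere. A *lottery* $\zeta$ is a Borel probability measure on the set of theories $\mathcal T=\Delta(S)^{\overline S}$. Expectations over paths and over theories are written $E^P$ and $E^\zeta$.

**Definition 1.** *A theory $f$ is falsifiable if each finite history can be extended to a finite history $h$ with $P_f(h)=0$. A path $s$ falsifies $f$ if $P_f(s_t)=0$ for some $t$.*

The set $\mathcal F$ of falsifiable theories is Borel, because $\overline S$ is countable and each $P_f(h)$ is continuous in $f$.

## II. Falsification and Random Histories

Under the *falsification contract*, Bob delivers a theory $f\in\mathcal F$ before any data arrive. He gains $u>0$ for doing so, and loses $d>0$ if it is ever falsified. Thus
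$$U(f,s)=u-d\cdot\mathbf 1\{s\text{ falsifies }f\}. \tag{2}$$
Refusing the contract yields zero. An uninformed Bob values a lottery on $\mathcal F$ at
$$V(\zeta)=\inf_{s\in\Omega}E^\zeta U(f,s). \tag{3}$$

**Proposition 1.** *For all $u>0$, $d>0$ and $\rho\in(0,u)$, some lottery $\zeta$ on $\mathcal F$ satisfies $V(\zeta)>u-\rho>0$.*

This is Proposition 1 of OS.

### A. *Intuition for Proposition 1*

A uniformly random history of length $t$ lies on a given path with probability $n^{-t}$. These probabilities are summable, so prohibitions placed after long random histories are unlikely to touch the path. This use of uniform draws and a geometric series is retained from OS.

The same random history extends a given shorter history $h$ with probability $n^{-|h|}$, which does not shrink as $t$ grows. With independent draws, some prohibition therefore lands beyond $h$.

## III. Verification and Refutation

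A *contract* gives Bob utility $u(f,h)$ when he has announced $f$ and history $h$ occurs. His total payoff is
$$U(f,s)=\sum_{t\geq0}u(f,s_t). \tag{4}$$
As in OS, $u$ and $U$ are bounded and measurable. In a *verification contract*, $u(f,h)\ge0$ for all $h\ne\varnothing$. In a *refutation contract*, $u(f,h)\le0$ for all $h\neq\varnothing$. The initial transfer $u(f,\varnothing)$ may have either sign.

A nonempty set $\Theta\subseteq\Delta(\Omega)$ determines the permitted theories $\mathcal A=\{f:P_f\in\Theta\}$. Theories are *unrestricted* if $\Theta=\Delta(\Omega)$. A truthful informed expert, and an uninformed expert using a lottery $\zeta$ on $\mathcal A$, obtain respectively
$$\bar U(f)=E^{P_f}U(f,s)\qquad\text{and}\qquad V(\zeta)=\inf_{P\in\Theta}E^PE^\zeta U(f,s). \tag{5}$$
The second expression agrees with (3) whenever $\Theta$ contains all point masses.

The informed expert *accepts* if $\bar U(f)>0$ for every $f\in\mathcal A$. The uninformed expert *accepts* if $V(\zeta)>0$ for some lottery on $\mathcal A$. A contract *screens* if the informed expert accepts it and the uninformed expert does not.

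**Proposition 2.** *Let $\Theta$ be closed and convex, for example $\Theta=\Delta(\Omega)$. Every verification contract accepted by the informed expert is accepted by the uninformed expert, with a lottery over finitely many theories.*

Suppose next that Bob can learn the process at a cost $c>0$. The worst-case value of doing so is
$$V(I,c)=\inf_{f\in\mathcal A}\bar U(f)-c. \tag{6}$$
He *prefers to remain uninformed* if $V(\zeta)>V(I,c)$ for some lottery on $\mathcal A$.

**Proposition 3.** *Let $\Theta$ be closed and convex. Under every verification contract and for every $c>0$, Bob prefers to remain uninformed. A lottery over finitely many theories suffices.*

These are Propositions 2 and 3 of OS, including the extensions in their footnotes 10 and 11. Both are special cases of the following statement, proved in Appendix B.

**Lemma 1.** *Fix a verification contract, a nonempty closed convex set $\Theta\subseteq\Delta(\Omega)$, a set $\mathcal B$ of theories, and a number $a$. Suppose that for each $P\in\Theta$ some $f\in\mathcal B$ has $E^PU(f,s)>a$. Then some finitely supported lottery $\zeta$ on $\mathcal B$ has*
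$$\inf_{Q\in\Theta}E^QE^\zeta U(f,s)>a. \tag{7}$$

### A. *Intuition for Propositions 2 and 3*

A theory that is profitable under $P$ is already profitable by some finite date, and so it is profitable by that date under all processes near $P$. Later payments cannot undo this, because they are nonnegative. By compactness, finitely many theories serve all processes. Bob then proceeds as in the coin example. At the process that minimizes the sum of squared positive gains, the first-order condition says that no other process lowers the weighted average of the gains.

Some step of this kind is unavoidable, because the result contains von Neumann's minimax theorem. To see this, take a nonnegative matrix with columns indexed by $S$. Assign to each theory the first row that is a best reply to its initial forecast, and pay the entry in the column that occurs in period one. Proposition 3, with theories unrestricted, then says that mixtures of rows guarantee the upper value of the game to within any $c>0$.

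### B. *Refutation Contracts*

**Proposition 4.** *If $\Theta$ contains all i.i.d. processes, then some refutation contract screens. In particular, this holds for unrestricted theories and for exchangeable theories.*

This combines Propositions 4 and 5 of OS. The contract and the idea are theirs; one calculation covers both cases.

Let $\tau(s)$ be the first period in which $0$ occurs, with $\tau=\infty$ if it never does. The events $\{m\le\tau<\infty\}$ decrease to the empty set. Hence there is a least $m(f)\geq1$ such that $P_f(m(f)\le\tau<\infty)<1/2$, and it is a Borel function of $f$. Pay Bob $1/2$ at the outset, and charge him $1$ in period $\tau$ if $m(f)\le\tau<\infty$. The informed expert accepts by the choice of $m(f)$.

Now fix a lottery $\zeta$. Evaluating it under an i.i.d. process in which $0$ has probability $p\in(0,1)$ gives
$$V(\zeta)\le\tfrac12-E^\zeta\big[(1-p)^{m(f)-1}\big]. \tag{8}$$
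As $p\downarrow0$, the right side tends to $-1/2$ by bounded convergence. The uninformed expert therefore refuses, which proves Proposition 4.

### C. *Verification of Falsifiable Theories*

Footnote 15 of OS asks whether Propositions 2 and 3 survive when only falsifiable theories are permitted. The first does not, and the second does.

**Proposition 5.** *Let $\Theta=\{P_f:f\in\mathcal F\}$, so that $\mathcal A=\mathcal F$.*

*(i) Some verification contract screens.*

*(ii) Under every verification contract (with bounded payoffs, as throughout) and for every $c>0$, Bob prefers to remain uninformed.*

Part (i) uses the fact that the uniform process is an average of permitted processes but is not itself permitted. A gap of this kind also underlies screening in Babaioff et al. (2011). Part (ii) holds because every process is close in total variation to a falsifiable one. The proof is in Appendix C, and no other result depends on it.

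## IV. Conclusion

Each impossibility result of OS comes from a short recipe for the uninformed expert. Against falsification, he places one prohibition at a random history of each large length. Against verification on a closed convex set of processes, he weights finitely many theories by their positive gains at the process where the squares of those gains have the least sum. The second recipe requires that late payments cannot hurt him, and a refutation contract removes that assurance.

## APPENDIX

### A. *Proof of Proposition 1*

Choose $k\geq1$ with $d\,2^{1-k}<\rho$. For each $t\ge k$, draw a history $x_t$ uniformly from $S^t$, independently across $t$. Let $f$ forecast uniformly on $S\setminus\{0\}$ after each drawn history, and uniformly on $S$ after every other history. Each forecast depends on at most one draw, so $f$ is a measurable function of the draws. Let $\zeta$ be its law.

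*The theory is almost surely falsifiable.* Fix a history $h$. For $t\geq\max\{k,|h|\}$, the events that $x_t$ extends $h$ are independent, and each has probability $n^{-|h|}>0$. Almost surely one of them occurs. Then $(x_t,0)$ extends $h$, and $P_f(x_t,0)=0$. There are countably many $h$, so $\zeta(\mathcal F)=1$.

*The theory is rarely falsified.* Fix a path $s$. By (1), it can falsify $f$ only if $x_t=s_t$ for some $t\ge k$. This has probability at most $\sum_{t\ge k}n^{-t}\le2^{1-k}$. Hence $V(\zeta)\ge u-d\,2^{1-k}>u-\rho$. ∎

### B. *Proof of Propositions 2 and 3*

**Proof of Lemma 1:** For $f\in\mathcal B$ and $t\geq0$, define
$$g_{f,t}(P)=\sum_{|h|\le t}P(h)\,u(f,h)-a. \tag{A1}$$
The sum is finite, so $g_{f,t}$ is continuous and affine in $P$. Payments after period zero are nonnegative, so monotone convergence gives
$$g_{f,t}(P)\ \uparrow\ E^PU(f,s)-a\qquad\text{as }t\to\infty. \tag{A2}$$
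By the hypothesis, the open sets $\{g_{f,t}>0\}$ therefore cover the compact set $\Theta$. Take a finite subcover, given by functions $g_1,\dots,g_N$ with associated theories $f_1,\dots,f_N$.

Let $P^*$ minimize the continuous function
$$\Phi(P)=\sum_{i=1}^N\big(g_i(P)^+\big)^2 \tag{A3}$$
on $\Theta$, and put $w_i=g_i(P^*)^+$. Some $w_i$ is positive, because the subcover covers $P^*$.

Fix $Q\in\Theta$. By convexity, $(1-r)P^*+rQ\in\Theta$ for $0\le r\le1$. The right derivative of $\Phi$ along this segment at $r=0$ is thus nonnegative. Since $(x^+)^2$ has derivative $2x^+$, this reads $2\sum_iw_i\big(g_i(Q)-g_i(P^*)\big)\geq0$. That is,
$$\sum_iw_i\,g_i(Q)\ \ge\ \sum_iw_i\,g_i(P^*)=\sum_iw_i^2. \tag{A4}$$
Let $\zeta$ draw the index $i$ with probability $w_i/\sum_jw_j$ and announce $f_i$. By (A2) and (A4),
$$E^QE^\zeta U(f,s)-a\ \ge\ \frac{\sum_iw_i\,g_i(Q)}{\sum_iw_i}\ \ge\ \frac{\sum_iw_i^2}{\sum_iw_i}. \tag{A5}$$
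The last term is positive and does not depend on $Q$. ∎

**Proof of Propositions 2 and 3:** Every $P\in\Theta$ equals $P_f$ for some $f\in\mathcal A$, and then $E^PU(f,s)=\bar U(f)$. Apply Lemma 1 with $\mathcal B=\mathcal A$, taking $a=0$ for Proposition 2 and $a=V(I,c)$ for Proposition 3. ∎

### C. *Proof of Proposition 5*

Since $n\geq2$, every point mass is induced by a falsifiable theory. So $V$ is given by (3). Fix an enumeration $h_1,h_2,\dots$ of $\overline S$, and let $\lambda$ be the uniform i.i.d. process.

**Part (i):** For $f\in\mathcal F$, let $h_f$ be the first history in the enumeration with $P_f(h_f)=0$. It is nonempty and depends measurably on $f$. Give Bob $\lambda(h_f)/2-1$ at the outset, and pay him $1$ in period $|h_f|$ unless $h_f$ has occurred. All other transfers are zero. This is a bounded verification contract, with
$$U(f,s)=\tfrac12\lambda(h_f)-\mathbf 1\{s\text{ begins with }h_f\}. \tag{A6}$$
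The informed expert accepts, since $\bar U(f)=\lambda(h_f)/2>0$. For any lottery $\zeta$ on $\mathcal F$, Fubini's theorem gives
$$V(\zeta)\le E^\lambda E^\zeta U(f,s)=-\tfrac12E^\zeta\lambda(h_f)<0. \tag{A7}$$

**Part (ii):** Let $|U|\le M$, and choose $\varepsilon\in(0,1)$ with $2M\varepsilon<c$. Fix any $P\in\Delta(\Omega)$. Each $h_j$ has an extension $h_j'$ with $P(h_j')\le\varepsilon2^{-j}$, because one of its $n^r$ extensions by $r$ outcomes has probability at most $n^{-r}$.

Let $K$ be the set of paths that begin with none of the $h_j'$. Then $P(K)\ge1-\varepsilon$. Choose $f$ with $P_f=P(\cdot\mid K)$. This theory is falsifiable, since $P_f(h_j')=0$ for every $j$. As $P$ is a mixture with weight at least $1-\varepsilon$ on $P_f$,
$$E^PU(f,s)\ \ge\ \bar U(f)-2M\varepsilon\ >\ V(I,c). \tag{A8}$$
Apply Lemma 1 to the set $\Delta(\Omega)$ of all processes, with $\mathcal B=\mathcal F$ and $a=V(I,c)$. It gives a lottery $\zeta$ on $\mathcal F$ with $V(\zeta)>V(I,c)$. ∎
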